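# Weight Noise Can Forge Margins: When Spectral Norms Control Smoothed Majority Vote Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Yi and Huang (2025) bound the generalization error and the certified radius of a ReLU majority vote, smoothed over weights and inputs, through its logit margin and its weight spectral norms. We determine how much noise a guarantee of this kind can tolerate. For depth $n$, width $h$, layer norms at most $\beta$ and noise level $\sigma$, the answer depends on $\kappa=\sigma\sqrt h/\beta$, and it is not monotone. The product of spectral norms suffices for $\kappa\le n^{-1/2}$. For deep and wide networks it suffices again above a large constant. From $n^{-1/2}$ up to a small constant, it must be multiplied by $\exp(\Theta(n\kappa^2))$. The lower bound is a network with layers of rank at most two that converts the noise in its unused neurons into margin. This network also refutes the two main theorems of Jin et al. as stated. At $\kappa=n^{-1/2}$, our upper bound replaces their product of width and squared inverse margin by a sum.

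**Keywords:** PAC-Bayes, Randomized smoothing, Majority vote, Spectral norm, Lower bounds

## 1 Introduction

For a noiseless ReLU network, the logit margin divided by the product of spectral norms is a certified robust radius. The same ratio controls generalization (Bartlett et al., 2017; Neyshabur et al., 2018). Randomized smoothing (Cohen et al., 2019) obtains certificates in a different way, by voting over noisy evaluations.

Jin et al. (2025) combine these ideas for a classifier that votes over Gaussian perturbations of both weights and inputs. Their analysis keeps the noise so small that the noisy network stays close to the noiseless one, which requires $\kappa\lesssim1/n$. Larger noise would lower the Kullback–Leibler (KL) term of their bound. We ask how far the noise can be raised before spectral norms stop controlling the vote.

The answer comes in three steps.

1. We use Gaussian isoperimetry to turn a logit margin into a vote margin, with no reference to the noiseless network. This gives a bound at every noise level, with a price $\exp(O(n\kappa^2))$ (Thm. 1).
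2. We construct a network in which noise multiplies the margin of one class by $\exp(\Omega(n\kappa^2))$, while its predictions remain fragile and fail to generalize (Thm. 2).
3. We show that this effect disappears under strong noise (Thm. 4).

Our contributions are the following.

- We identify the price of noise in spectrally normalized bounds, up to constants in the exponent and outside a constant-factor range of $\kappa$ (Sec. 3). To our knowledge, neither the exponential lower bound nor the recovery under strong noise was known.
- We give counterexamples to the generalization bounds of Jin et al. (Sec. 4), together with a valid replacement that has better dependence on width and depth.

## 2 Preliminaries

**Basic setting.** The sample consists of $m\ge8$ independent draws from a distribution $\mathcal D$ on pairs $(x,y)$. Here $x\in\mathbb R^d$, $d\ge2$, $\|x\|\le B$ and $y\in\{\pm1\}$. The network
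$$f_w(x)=W_n\big(W_{n-1}\cdots(W_1x)_+\cdots\big)_+$$
has $n\ge2$ layers, $h$ units per hidden layer and a scalar output. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The standard normal density is $\varphi$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Smoothed majority vote classifier.** For independent $u,v\sim\mathcal N(0,\sigma^2I)$, let
$$F_w(x)=f_{w+u}(x+v),\qquad V_w(x)=\mathbb E\operatorname{sgn}F_w(x),$$
where $\operatorname{sgn}0=0$. The classifier predicts $\operatorname{sgn}V_w(x)$.

**Margin loss and robust loss.** An example has *margin $\gamma$* if $\mathbb P(yF_w(x)>\gamma)>1/2$. The empirical margin loss $\widehat{\mathcal L}_\gamma(w)$ is the fraction of training examples without margin $\gamma$. The robust loss at radius $\rho$ is
$$\mathcal L(w,\rho)=\mathbb P_{(x,y)\sim\mathcal D}\big[\exists\,x':\ \|x'-x\|\le\rho,\ \ yV_w(x')\le0\big].$$

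*Remark 1.* Jin et al. use two logits. Their difference divided by $\sqrt2$ is a scalar network with the same noise level and no larger norms. Conversely, the output rows $\pm W_n/\sqrt2$ realize a scalar network with the same norms. Our classifier and margin loss are therefore theirs, with two-logit margin $\sqrt2\gamma$. We count ties as errors, and our counterexamples do not rely on ties.

**Spectral complexity.** For $S\ge1$, let $\mathcal W(\beta,S)$ be the set of weights with $\|W_k\|\le\beta$ for all $k$ and $\sum_k\|W_k\|_F^2\le S\beta^2$. When all spectral norms equal $\beta$, $S$ bounds the sum of the stable ranks. Define
$$\kappa=\frac{\sigma\sqrt h}{\beta},\qquad \bar B^2=B^2+\sigma^2(d+\ln m)+\frac{\beta^2}{n},\qquad \Gamma=\frac{\bar B\beta^n}{\gamma}.$$
The two extra terms in $\bar B^2$ come from the input noise. The parameters $\beta,S,\sigma,\gamma$ are fixed before the sample is drawn.

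## 3 Main results

### 3.1 Sketch

Call $A$ a *price of noise* if margin $\gamma$ yields robustness and generalization guarantees once $\beta^n$ is replaced by $A\beta^n$.

> For deep and wide networks, the price of noise is $O(1)$ when $\kappa\le n^{-1/2}$, is $\exp(\Theta(n\kappa^2))$ when $n^{-1/2}\le\kappa\le\kappa_0$, and is $O(1)$ when $\kappa\ge C_0$. Here $\kappa_0$ and $C_0$ are absolute constants.

All size conditions below hold, for example, when $h=n^2$, $m=n^5$ and $n$ is large.

### 3.2 Elaboration

We begin with a bound that places no restriction on the noise.

**Theorem 1.** *Let $h\ge\ln m$ and $A=e^{3n\kappa^2}$. With probability at least $1-\delta$, every $w\in\mathcal W(\beta,S)$ satisfies*
$$\mathcal L\Big(w,\frac{\gamma}{8A\beta^n}\Big)\le\widehat{\mathcal L}_\gamma(w)+C\sqrt{\frac{Sh/\kappa^2+A^2nS\Gamma^2+\ln(2/\delta)}{m}}.$$

**Sketch of proof.** *The noise changes the Jacobian of each layer by a rank-one matrix. Tracking these changes in Frobenius norm bounds the gradient of the logit. Isoperimetry then forces the logit to put mass between $\gamma/2$ and $\gamma$, which gives a vote margin. See App. B.2.* □

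At $\kappa=n^{-1/2}$ the complexity is $O(nS(h+\Gamma^2))$, and the radius is a constant multiple of $\gamma/\beta^n$. Up to the corrections in $\bar B$, the complexity stated by Jin et al. at their smaller noise level is of order $n^2h\ln(nh)S\Gamma^2$. When $\Gamma^2\ge h$, the saving is a factor of order $nh\ln(nh)$.

Since the noise has mean zero and is independent of the data, one might expect that $A$ can be removed. The next theorem shows that it cannot.

**Theorem 2.** *There are absolute constants $\kappa_0,c_0,C_0>0$ with the following property. Suppose that*
$$n^{-1/2}\le\kappa\le\kappa_0,\qquad n\ge C_0\ln m,\qquad h\ge C_0n\ln^2(nm),\qquad m\ge h/\kappa^2.$$
*Let $d=10m+2$, let $B$ be sufficiently large, and set*
$$\gamma=c_0\,e^{n\kappa^2/200}\,\frac{B\beta^n}{\sqrt m}.$$
*There is a distribution $\mathcal D$ such that, for every sample, some network whose layers have spectral norm exactly $\beta$ and rank at most two satisfies:*

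1. *$\widehat{\mathcal L}_\gamma(w)=0$ and $\mathcal L(w,0)\ge0.9$;*
2. *every positive training example is misclassified after a perturbation of norm at most $B/\sqrt m$.*

*All labels under this distribution are positive. If also $n\kappa^2\le(\ln m)/1000$, the two labels can be made equally likely, with $0.45$ in place of $0.9$.*

**Sketch of proof.** *The first layer memorizes the sample with a tiny bias. The next $O(\ln m)$ layers turn its noisy sign into the activity of one of two neurons. All other hidden neurons have zero incoming weights, but their rectified noise reports the norm of the previous layer. Feeding this report into the positive neuron gains a factor $1+\Omega(\kappa^2)$ per layer. See App. B.3.* □

Both occurrences of $A$ in Thm. 1 are therefore needed. Take $h=n^2$, $m=n^5$ and $S=2n$.

- In the complexity term, $Sh/\kappa^2=o(m)$ and $\Gamma^2\le Cme^{-n\kappa^2/100}$. Part 1 forces $A\ge ce^{n\kappa^2/200}/n$.
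- For the radius, apply the bound to the same network, the point mass at one training example, and $\lfloor e^h\rfloor$ samples. The complexity term tends to zero, so part 2 forces $A\ge ce^{n\kappa^2/200}$.

The construction amplifies only one class. This asymmetry is unavoidable.

**Proposition 3.** *At any noise level, if $(x,+1)$ has margin $\gamma_+$ and $(x',-1)$ has margin $\gamma_-$, then*
$$2\sqrt{\gamma_+\gamma_-}\le\|x-x'\|\prod_k\|W_k\|.$$

**Sketch of proof.** *Two hidden states rescaled to equal norms can be given identical noise, which then cancels. See App. B.4.* □

Finally, the price does not keep growing with the noise.

**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds when $\kappa\ge C_0$, $n\ge\ln h$ and $h\ge C_0n\ln m$. With probability at least $1-\delta$, every $w\in\mathcal W(\beta,S)$ satisfies*
$$\mathcal L\Big(w,\frac{c\gamma}{\beta^n}\Big)\le\widehat{\mathcal L}_\gamma(w)+C\sqrt{\frac{nhS(1+\Gamma^2)+\ln(n/\delta)}{m}}.$$

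**Sketch of proof.** *The vote margin is now exponentially small in the depth. However, the gradient of the vote is small by the same factor, and it has an unbiased estimator of that size up to a negligible error. We apply the KL argument to this estimator, and the factors cancel. See App. B.5.* □

## 4 Consequences for spectral regularization

Let $\beta=(\prod_k\|W_k\|)^{1/n}$, and let $\gamma'$ be the two-logit margin. The variance $\sigma^2=\Psi$ chosen by Jin et al. solves
$$\gamma'=2^8n\sqrt{h\ln(8nh)}\;\beta^{n-1}\sigma\,(B+\sigma\sqrt{\tau_d}),\tag{1}$$
where $\tau_d$ is the $1/\sqrt2$ quantile of $\chi^2_d$. Their Thm. 3.2 states that
$$\mathcal L(w,0)\le\widehat{\mathcal L}_{\gamma'/\sqrt2}(w)+O\!\left(\sqrt{\frac{\Phi+\ln(nm/\delta)}{m-1}}\right),\qquad \Phi=\frac{\beta^2}{\sigma^2}\sum_k\frac{\|W_k\|_F^2}{\|W_k\|^2}.\tag{2}$$
Their Thm. 3.3 bounds a robust loss, which is at least $\mathcal L(w,0)$, by the same expression.

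**Corollary 5.** *Both statements are false. For arbitrarily large $m$ there are parameters satisfying (1) and a distribution such that every sample admits a network with zero empirical margin loss and either of the following sets of properties:*

*(a) all layers have the same spectral norm, $\Phi=O(\ln^4m)$, and the error is at least $0.9$;*

*(b) the labels are equally likely, $\gamma'\le B\prod_k\|W_k\|$, $\Phi\le m^{1-c}$, and the error is at least $0.45$.*

**Sketch of proof.** *Apply Thm. 2 with constant $\kappa$ and logarithmic depth. For (b), also rescale the last layer. See App. B.6.* □

The proof of (2) inherits two reductions from the noiseless theory. It discards margins above $2B\beta^n$, and it rescales the layers to equal norms. Neither is valid for the vote. Noise can produce larger margins, as in (a). Rescaling a layer at fixed $\sigma$ changes the classifier, which is what (b) exploits.

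At fixed $\sigma$, spectral regularization also raises $\kappa$. Once $\beta$ falls well below $\sigma\sqrt{nh}$, the ratio $\gamma/\beta^n$ can greatly overstate the robustness of the vote.

## 5 Conclusion

Spectral norms control deep, wide smoothed majority votes under weak noise and under strong noise. In between, the noise supplies a gain of $\exp(\Theta(n\kappa^2))$ that these norms do not record. We have not located the transition between $\kappa_0$ and $C_0$, and we do not claim that the polynomial factors are optimal. The lower bound is a worst-case construction with large constants and $d\gg h$. Whether training produces such networks remains open.

## Appendix A. Discussion of related work

**Norm-based bounds.** The closest work is Jin et al. (2025), which builds on Neyshabur et al. (2018). Xiao et al. (2023) extend the latter analysis to adversarial losses. Yi et al. (2026) use anisotropic posteriors and remove the factor $\ln(nh)$. Biggs and Guedj (2022) treat full and partial derandomization through concentration, and Lemire Paquin et al. (2026) derandomize under smoothness assumptions. Width-free bounds for noiseless networks are known, at the cost of a product of Frobenius norms or a slower rate in $m$ (Golowich et al., 2018; Hsu et al., 2021). Our bounds concern the vote itself, which may be far from the noiseless network.

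**Robustness of randomized classifiers.** Viallard et al. (2021) give PAC-Bayesian bounds for averaged adversarial risks of majority votes. Mustafa et al. (2024) combine PAC-Bayes with input smoothing for stochastic networks. The margin used here is a condition on the median logit, as in median smoothing (Chiang et al., 2020). Soleymani et al. (2026) obtain sensitivity exponential in depth from normalization layers. Our example is a plain ReLU network whose gain comes from the weight noise.

**Borrowed tools.** Representation (3) is the local reparameterization of Kingma et al. (2015). Lem. B.2 is a standard bound for mixtures with bounded KL divergence (Meir and Zhang, 2003; Kakade et al., 2008). The first layer in Thm. 2 is the usual shattering of orthogonal points by a linear classifier.

## Appendix B. Proofs

### B.1 Common tools

Divide every weight matrix and its noise by $\beta$, and divide $\gamma$ by $\beta^n$. From now on $\|W_k\|\le1$, the weight noise has level $s=\sigma/\beta=\kappa/\sqrt h$, and $\Gamma=\bar B/\gamma$. The input noise level $\sigma$ and the number $\bar B$ keep their values. Put $q=\ln m\ge2$, $\hat z=z/\|z\|$ and $\hat0=0$.

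For independent standard Gaussians $g=(g_0,\dots,g_n)$, the logit $F_w(x)$ has the law of $F$ in
$$z_0=x+\sigma g_0,\qquad z_k=\big(W_kz_{k-1}+s\|z_{k-1}\|g_k\big)_+,\qquad F=W_nz_{n-1}+s\|z_{n-1}\|g_n.\tag{3}$$
The function $F$ is locally Lipschitz in $(x,g)$. For each $x$ it is almost surely differentiable. Indeed, either all pre-activations are nonzero, or those of some layer are all negative and $F$ vanishes locally.

We use two standard consequences of Gaussian isoperimetry (see Ledoux, 2001).

- If $\psi$ is $L$-Lipschitz, then $\mathbb Ee^{t(\psi(g)-\mathbb E\psi(g))}\le e^{t^2L^2/2}$ for all real $t$, and $\operatorname{Var}\psi(g)\le L^2$.
- If $\psi$ is bounded and locally Lipschitz, and $M$ is a median of $\psi(g)$, then
$$\sqrt{2/\pi}\;\mathbb E|\psi(g)-M|\le\mathbb E\|\nabla\psi(g)\|.\tag{4}$$

**Lemma B.1.** *For a vector $a$, a linear map $L$ and a standard Gaussian $g$,*
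$$\|a+Lg\|_{L^q}^2\le\|a\|^2+\|L\|_F^2+q\|L\|^2.$$

*Proof.* Let $\mu(t)=\mathbb E\|a+\sqrt tLg\|^q$. The heat equation and Hölder's inequality give
$$\mu'(t)\le\tfrac q2\big(\|L\|_F^2+(q-2)\|L\|^2\big)\mu(t)^{1-2/q}.$$
Integrate the resulting bound on $(\mu^{2/q})'$ over $[0,1]$. □

**Lemma B.2.** *Fix a prior $P$, a function $\psi(\omega,x,y)\in[-1,1]$, and $\Lambda$-Lipschitz functions $\ell_{x,y}:\mathbb R\to[0,1]$. With probability at least $1-\delta$, for all $|a|\le1$ and all $Q$ with $\mathrm{KL}(Q\|P)\le\mathcal K$, the population mean of $\ell_{x,y}(a+\mathbb E_Q\psi(\omega,x,y))$ exceeds its sample mean by at most*
$$2\Lambda\frac{1+\sqrt{2\mathcal K}}{\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*Proof.* For independent random signs $\epsilon_i$ and any $t>0$, the variational formula for KL and Hoeffding's lemma give
$$\mathbb E\sup_Q\sum_i\epsilon_i\,\mathbb E_Q\psi(\omega,x_i,y_i)\le\mathcal K/t+tm/2.$$
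The class $a+\mathbb E_Q\psi$ therefore has Rademacher complexity at most $(1+\sqrt{2\mathcal K})/\sqrt m$. Symmetrization, contraction and McDiarmid's inequality finish the proof. □

### B.2 Proof for Thm. 1

**Step 1: gradient bounds.** Let $A_0=e^{2n\kappa^2}$. We claim that
$$\|\nabla_xF\|_{L^q}\le\sqrt2A_0,\qquad\|\nabla_gF\|_{L^q}\le G:=\sqrt{2n}\,A_0s\bar B.\tag{5}$$
The first bound holds for all $x$, and the second for $\|x\|\le B$.

Write $z_n=F$, and let $D_k$ be the diagonal activation matrix of layer $k$, with $D_n=1$. Fix $i$ and condition on $g_0,\dots,g_i$. The Jacobians $J_k=\partial z_k/\partial z_i$ satisfy
$$J_i=I,\qquad J_k=D_k\big(W_k+sg_k\hat z_{k-1}^\top\big)J_{k-1}.$$
Put $E_k=J_k-D_kW_k\cdots D_{i+1}W_{i+1}$ and $R_k^2=1+\|E_k\|_F^2$. Then $R_i=1$ and $\|J_k\|\le\sqrt2R_k$. Moreover,
$$\|E_k\|_F\le\|W_kE_{k-1}+sg_kb^\top\|_F,\qquad b=J_{k-1}^\top\hat z_{k-1}.$$
Both $E_{k-1}$ and $b$ are determined before $g_k$ is drawn, and $\|b\|^2\le2R_{k-1}^2$. Since $q\le h$, Lem. B.1 gives
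$$\mathbb E[R_k^q\mid g_0,\dots,g_{k-1}]^{2/q}\le\big(1+2s^2(h+q)\big)R_{k-1}^2\le e^{4\kappa^2}R_{k-1}^2.$$
Thus $\partial F/\partial z_i$ has conditional $L^q$ norm at most $\sqrt2e^{2(n-i)\kappa^2}$. Taking $i=0$ proves the first claim.

Lem. B.1 also gives $\|z_k\|_{L^q}^2\le e^{2k\kappa^2}(B^2+\sigma^2(d+q))$. We have $\nabla_{g_0}F=\sigma\nabla_xF$, and $\|\nabla_{g_k}F\|\le s\|z_{k-1}\|\,\|\partial F/\partial z_k\|$ for $k\ge1$. Minkowski's inequality in $L^{q/2}$ yields
$$\|\nabla_gF\|_{L^q}^2\le2A_0^2\big(\sigma^2+ns^2(B^2+\sigma^2(d+q))\big)=G^2.$$

**Step 2: examples with margin.** Define
$$P_w(x,y)=\mathbb P(yF>\gamma/2),\qquad\theta=\min\{1/4,\ \gamma/(28G)\}.$$
Assume for now that $\theta\ge2/m$. We show that margin $\gamma$ implies $P_w\ge1/2+\theta$. We may suppose that $P_w\le3/4$.

Let $\psi$ be $yF$ clipped to $[\gamma/2,\gamma]$. It has median $\gamma$, and $\mathbb E|\psi-\gamma|\ge\gamma/8$. Let $\mu=\mathbb P(\gamma/2<yF\le\gamma)$, so that $\mu\le P_w-1/2$. By (4), (5) and Hölder's inequality,
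$$\sqrt{2/\pi}\,\frac\gamma8\le G\mu^{1-1/q}\le eG\max\{\mu,1/m\}.$$
Hence $\max\{\mu,1/m\}\ge\theta$, and so $\mu\ge\theta$.

**Step 3: non-robust examples.** Suppose $\|x'-x\|\le\gamma/(8A)$ and $yV_w(x')\le0$. Then $\mathbb P(yF(x')>0)\le1/2$. Use the same $g$ at both inputs. Integrating (5) along the segment gives $\|F(x)-F(x')\|_{L^q}\le\sqrt2\gamma/8$. By Markov's inequality,
$$P_w(x,y)\le\tfrac12+(\sqrt2/4)^q\le\tfrac12+\tfrac1m\le\tfrac12+\tfrac\theta2.$$

**Step 4: generalization.** The statistic $P_w$ is the mean of a fixed $[0,1]$-valued function under $Q=\mathcal N(w,s^2I)$. The KL divergence of $Q$ from $\mathcal N(0,s^2I)$ is at most $\mathcal K=S/(2s^2)$.

Apply Lem. B.2 to the ramp that falls from 1 at $1/2+\theta/2$ to 0 at $1/2+\theta$. By Steps 2 and 3, this loss lies between the robust loss and the margin loss. The theorem follows from
$$\frac{1+\mathcal K}{\theta^2}\le C\Big(1+\frac S{s^2}+A_0^2n(s^2+S)\Gamma^2\Big)\le C\Big(1+\frac{Sh}{\kappa^2}+A^2nS\Gamma^2\Big).$$
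If $\theta<2/m$, the same display shows that the claimed bound exceeds 1 for a suitable $C$. □

### B.3 Proof for Thm. 2

Throughout, $\kappa_0$ is sufficiently small and $C_0$ is sufficiently large.

**Data.** Let $e_0,e_*,e_1,\dots,e_{10m}$ be an orthonormal basis. Let $\mathcal D$ be uniform on the points $x_i=B(e_0+e_i)/\sqrt2$, $1\le i\le10m$, all with label $+1$. In the version with two labels, move half of the mass to $x_*=-Be_*$, with label $-1$.

Set $\epsilon_i=1$ if $x_i$ occurs in the sample and $\epsilon_i=-1$ otherwise. Define the unit vector $\nu$ and the number $b$ by
$$\nu=\frac{e_*}{\sqrt2}+\frac1{\sqrt{20m}}\sum_{i=1}^{10m}\epsilon_ie_i,\qquad b=\frac1{\sqrt{40m}}.$$
Then $\langle\nu,x_i/B\rangle=\epsilon_ib$, and $b\le s$ because $m\ge h/\kappa^2$. Until Step 5, we divide the inputs by $B$ and omit the input noise.

Fix an absolute constant $c_1\in(0,1]$ such that
$$0.8\int_{100}^{101}\big(\varphi(t-x)-\varphi(t+x)\big)\,dt\ge c_1x\qquad(0\le x\le1).$$
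Put $K=\lceil\log_2(64/(c_1b))\rceil$. Then $2^{-K}\ge c/\sqrt m$, $K\le C\ln m$ and $K+2\le n/2$.

**Network.** Each hidden layer has two *signal units*, with values $p^+,p^-$, and $h-2$ *idle units* with zero incoming weights. Let $r$ be the norm of the idle activations, and let $j$ be their sum divided by $\sqrt{h-2}$. Thus $(p^+,p^-,j)$ are orthonormal linear coordinates of the layer.

The signal rows of layer 1 are $(e_0\pm\nu)^\top/\sqrt2$. The other layers act on $(p^+,p^-,j)$ by
$$\underbrace{\frac14\begin{pmatrix}3&-1&0\\-1&3&0\end{pmatrix}}_{\text{selector: layers }2,\dots,K+1},\qquad\underbrace{H/\|H\|}_{\text{amplifier: layers }K+2,\dots,n-1},\qquad\underbrace{\frac{(1,\,-1,\,0)}{\sqrt2}}_{\text{layer }n},$$
where
$$H=\begin{pmatrix}1&-\kappa^2&\kappa/4\\-\kappa^2&1-200\kappa^2&0\end{pmatrix}.$$
Every layer has spectral norm 1 and rank at most two. We compute
$$HH^\top=I+\kappa^2\begin{pmatrix}1/16&-2\\-2&-400\end{pmatrix}+O(\kappa^4).$$
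Since $4|xy|\le x^2/100+400y^2$, the matrix multiplying $\kappa^2$ has top eigenvalue at most $1/16+1/100$. Hence
$$1\le\|H\|\le1+0.037\kappa^2.\tag{6}$$

**Noise.** Write $N_k=\|z_k\|$. In (3), the signal units of layer $k$ receive noise $N_{k-1}(\alpha_k'\pm\alpha_k)/\sqrt2$, and the output receives $N_{n-1}\alpha_n$. The variables $\alpha_k,\alpha_k'$ are independent $\mathcal N(0,s^2)$.

Let $\eta=\min\{\kappa^2/1000,\ 1/(100K)\}$. Let $\mathcal E$ be the event that:

- all of these variables except $\alpha_1$ have absolute value at most $\eta/2$;
- in each hidden layer, the idle block $\tilde g$ of $g_k$ satisfies $\|\tilde g_+\|\le\sqrt h$ and $\sum_l(\tilde g_l)_+/\sqrt{h-2}\ge\sqrt h/3$.

On $\mathcal E$, we have
$$\kappa N_{k-1}/3\le j_k\le r_k\le\kappa N_{k-1}.\tag{7}$$
The two statistics of $\tilde g$ are 1-Lipschitz. The first has mean at most $\sqrt{h/2}$, and the second has mean $\sqrt{(h-2)/(2\pi)}$. Each condition therefore fails with probability at most $e^{-ch}$. Also $\eta^2/s^2\ge ch/\max\{n,K^2\}\ge cC_0\ln(nm)$. A union bound gives
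$$\mathbb P(\mathcal E^c)+\mathbb P(|\alpha_1|>\eta/2)\le\frac1m\le\frac{c_1b}{8s}.\tag{8}$$

**Step 1: the selector.** Put $a_k=(p_k^++p_k^-)/\sqrt2$ and $t_k=(p_k^+-p_k^-)/\sqrt2$. In these coordinates, the first-layer pre-activations at $x_i$ are $1/\sqrt2+\alpha_1'$ and $\xi:=\epsilon_ib+\alpha_1$. The pre-activations of a selector layer are
$$a_k/2+N_k\alpha_{k+1}'\qquad\text{and}\qquad t_k+N_k\alpha_{k+1}.\tag{9}$$

Assume that $\mathcal E$ holds and $|\xi|\le1/2$. Then $a_1\in[0.7,0.72]$, and both signal units of layer 1 are positive. The ReLU can only increase the sum coordinate. Induction using (7) and (9) gives, up to layer $K+1$,
$$r_k\le a_k,\qquad N_k\le2a_k,\qquad a_{k+1}\ge(1/2-\eta)a_k.$$
Since $K\eta\le1/100$, it follows that $a_k\ge2^{-k}$ for $k\le K+1$.

Call a layer *decided* if exactly one signal unit is positive. Its sign is that of this unit, and $p$ denotes the unit's value. Apply a selector layer to a decided layer with $N\le2p$, a condition that holds here since $N\le2a$. The inactive unit has pre-activation at most $-p/4+2\eta p<0$, and the active unit takes a value in $[0.72p,p]$. So the new layer is decided with the same sign. By (7) it satisfies
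$$\kappa p/4\le j\le r\le3\kappa p,\tag{10}$$
which again implies $N\le2p$.

Consequently, if layer $k$ is undecided, no signal unit has been clipped so far. In that case (9) gives $a_k\le2^{1-k}$ and $N_k\le2^{2-k}$.

**Step 2: the selector rarely fails to decide.** Fix all noise other than $\alpha_1$, within $\mathcal E$. Suppose that two values of $\xi\in[-1/2,1/2]$ both leave layer $K$ undecided. Let $\Delta$ denote differences between the two trajectories.

Both trajectories follow (9) without clipping, and $r_{k+1}/N_k\le\kappa$ is the same for both. By induction,
$$|\Delta t_k-\Delta\xi|\le k\eta|\Delta\xi|,\quad|\Delta a_k|\le2\eta|\Delta\xi|,\quad|\Delta r_k|\le2\kappa|\Delta\xi|,\quad|\Delta N_k|\le2|\Delta\xi|.$$
Since $|t_K|\le a_K\le2^{1-K}$, we get $|\Delta\xi|\le2|\Delta t_K|\le2^{3-K}$. The density of $\xi$ is at most $1/s$. So such values have conditional probability at most $2^{3-K}/s\le c_1b/(8s)$.

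Let $\mathcal B$ be the event that $\mathcal E$ fails, or $|\xi|>1/2$, or layer $K$ is undecided. With (8), we obtain $\mathbb P(\mathcal B)\le c_1b/(4s)$.

**Step 3: the selector preserves the bias.** We claim that $R(\xi)=\mathbb E[\operatorname{sgn}t_K\mid\xi]$ is odd, and nonnegative for $\xi\ge0$.

More generally, condition on $r_k$ and the two pre-activation coordinates of a layer $k\le K$. Regard the conditional mean of $\operatorname{sgn}t_K$ as a function of the difference coordinate. It is odd, because exchanging the signal units is a symmetry of the selector.

Nonnegativity follows by downward induction on $k$. A nonnegative difference coordinate gives $t_k\ge0$, which settles $k=K$. For $k<K$, the case $N_k=0$ is trivial. Otherwise the next difference coordinate is Gaussian with mean $t_k\ge0$, independent of $r_{k+1}$ and of the next sum coordinate. Its density at each $t>0$ is at least its density at $-t$. This proves the claim.

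Now let $\xi\in[100s,101s]$. By Markov's inequality and (8), with probability at least $0.9$ both $\mathcal E$ and $\sum_{k=1}^{K}2^{2-k}|\alpha_{k+1}|<100s$ hold. Then the difference in (9) stays positive until a decision is made, so $t_K>0$. Thus $R(\xi)\ge0.8$ on this interval.

For $\epsilon_i=1$, the choice of $c_1$ now gives $\mathbb E\operatorname{sgn}t_K\ge c_1b/s$. Since $\{t_K=0\}\subseteq\mathcal B$,
$$\mathbb P(\epsilon_it_K>0,\ \mathcal B^c)\ge\frac12+\frac{c_1b}{2s}-\frac32\,\mathbb P(\mathcal B)\ge\frac12+\frac{c_1b}{8s}.\tag{11}$$
By symmetry, (11) also holds for $\epsilon_i=-1$. On this event, layer $K+1$ is decided with sign $\epsilon_i$, satisfies (10), and has $p\ge c/\sqrt m$.

**Step 4: the amplifier.** On $\mathcal E$, apply an amplifier layer to a decided layer satisfying (10). The noise on each signal unit is at most $2\eta p\le0.002\kappa^2p$.

If the sign is positive, the inactive unit has pre-activation at most $-\kappa^2p/\|H\|+2\eta p<0$. By (6) and (10), the active unit becomes
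$$p'\ge\frac{1+\kappa^2/16}{1+0.037\kappa^2}\,p-0.002\kappa^2p\ge\Big(1+\frac{\kappa^2}{50}\Big)p.$$

If the sign is negative, the inactive unit has pre-activation at most $(-\kappa^2+3\kappa^2/4)p/\|H\|+2\eta p<0$. The active unit satisfies $p'\ge(1-201\kappa^2)p$.

In both cases $2p/3\le p'\le4p/3$, so (7) shows that (10) persists. There are at least $n/2$ amplifier layers. The output has the sign of the last hidden layer and magnitude at least $p/2$. On the event in (11), therefore,
$$F>c\,m^{-1/2}e^{n\kappa^2/200}\quad\text{if }\epsilon_i=1,\qquad\qquad F<0\quad\text{if }\epsilon_i=-1.$$

At $x_*$, on $\mathcal E\cap\{|\alpha_1|\le\eta/2\}$, layer 1 is already decided with negative sign, $p\ge0.49$ and $N\le2p$. Since $0.72^K\ge2^{-K/2}$, we obtain
$$-F>c\,m^{-1/4}e^{-202n\kappa^2}.$$
This is at least $c\,m^{-1/2}e^{n\kappa^2/200}$ when $n\kappa^2\le(\ln m)/1000$.

**Step 5: input noise.** By homogeneity, restoring the scale $B$ multiplies the logit by $B$, and the unit input then receives noise of level $\sigma/B$. As $B\to\infty$, the law of the first pre-activation converges in total variation to the nondegenerate Gaussian law used above.

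There are finitely many inputs and sign patterns, and all the probabilities obtained are strictly above $1/2$. They remain so for large $B$. Hence every training example has margin $\gamma$ for a small enough $c_0\le1$. All unsampled $x_i$, of which there are at least $9m$, are misclassified. This proves part 1.

For a sampled $x_i$, let $x'=x_i-2\langle\nu,x_i\rangle\nu$. This point has the same norm and $e_0$ coordinate as $x_i$, and the opposite $\nu$ coordinate. Its logit thus has the law of the logit at an unsampled point, so it is classified as negative. Finally, $\|x'-x_i\|=2Bb\le B/\sqrt m$. □

### B.4 Proof for Prop. 3

Run (3) from $x$ and $x'$ with the same $g$. With positive probability, both $F>\gamma_+$ and $F'<-\gamma_-$. Fix such an outcome. Then no hidden state is zero.

Let $\Delta_k=\min_{a>0}\|az_k-z_k'/a\|$. Expanding the square shows that the minimum is attained when $\|az_k\|=\|z_k'/a\|$. For this $a$, the two rescaled states receive identical noise in the next layer. The ReLU is positively homogeneous and 1-Lipschitz, so $\Delta_{k+1}\le\|W_{k+1}\|\Delta_k$. To conclude, note that $\Delta_0\le\|x-x'\|$ and $\Delta_n=2\sqrt{|FF'|}$. □

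### B.5 Proof for Thm. 4

We take $C_0\ge12$ sufficiently large. The other constants do not depend on it.

For $0\le k<n$, let $U_k(z)$ be the mean of $\operatorname{sgn}F$ when (3) is started from $z_k=z$. Then $V_w(x)=\mathbb EU_0(z_0)$. Each $U_k$ is invariant under positive scaling and smooth away from zero, and $U_k(0)=0$.

If some $U_k$ has no zero on the unit sphere, it has constant sign there, and so does $V_w$. The classifier is then constant, and Hoeffding's inequality for the two constant classifiers gives the theorem. We may therefore assume that
$$\sup|U_k|\le\pi\Lambda_k,\qquad\text{where }\Lambda_k=\sup_{\|z\|=1}\|\nabla U_k(z)\|.\tag{12}$$

**Step 1: a formula for the gradient.** Let $t_k=W_k\hat z_{k-1}+sg_k$. We have $\|(t_k)_+\|\ge s\|(g_k)_+\|-1$ and $\mathbb E\|(g_k)_+\|\ge\sqrt{h/2-1}$. Concentration gives, conditionally on the earlier layers,
$$\mathbb P\big(\|(t_k)_+\|\le\kappa/2\big)\le e^{-ch}.\tag{13}$$
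Define the cutoff $\chi(t)=\min\{1,(4\|t_+\|/\kappa-1)_+\}$ and the matrices
$$M_k=\frac{\chi(t_k)}{\|(t_k)_+\|}\,(I-\hat z_k\hat z_k^\top)D_k,$$
with $M_k=0$ when $\chi(t_k)=0$. As before, $D_k$ is the activation matrix. Then $\|M_k\|\le4/\kappa$.

Write $\bar U(t)=U_k(t_+)$. The function $\chi\bar U$ is Lipschitz. Differentiating it directly, and differentiating the Gaussian density for the remainder, gives
$$\nabla_\mu\,\mathbb E\bar U(\mu+sg_k)=\mathbb E[\chi\nabla\bar U]+\mathbb E[\bar U\nabla\chi]+s^{-1}\mathbb E[(1-\chi)\bar Ug_k].$$
For $\|\mu\|\le1$, (12), (13) and Cauchy–Schwarz bound the last two terms by
$$\pi\Lambda_k\big(4e^{-ch}+\sqrt h\,e^{-ch/2}\big)/\kappa\le e^{-c'h}\Lambda_k/\kappa.$$
Scale invariance gives $\nabla U_k(z)=\nabla U_k(\hat z)/\|z\|$, and this vector is orthogonal to $z$. So, for a unit vector $z_{k-1}=\zeta$ and any $v\perp\zeta$,
$$\big|\langle\nabla U_{k-1}(\zeta),v\rangle-\mathbb E\langle\nabla U_k(\hat z_k),M_kW_kv\rangle\big|\le e^{-c'h}\Lambda_k\|v\|/\kappa.$$
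In particular $\Lambda_{k-1}\le5\Lambda_k/\kappa$. Also $\Lambda_{n-1}\le1/s$.

Since $M_kW_kv\perp\hat z_k$, the estimate can be iterated. Start from a unit vector $z_0=\zeta$, take a unit vector $v\perp\zeta$, and put $Y=W_n\hat z_{n-1}/s$. Then
$$\Big|\langle\nabla U_0(\zeta),v\rangle-\frac2s\,\mathbb E\big[\varphi(Y)\,W_nM_{n-1}W_{n-1}\cdots M_1W_1v\big]\Big|\le\frac{ne^{-c'h}}s\Big(\frac5\kappa\Big)^{n-1}.\tag{14}$$

**Step 2: the scale of the vote.** Define an auxiliary chain by $\tilde z_0=\zeta$ and
$$\tilde t_k=W_k\tilde z_{k-1}+sg_k,\qquad\ell_k=\max\{\|(\tilde t_k)_+\|,\kappa/4\},\qquad\tilde z_k=(\tilde t_k)_+/\ell_k.$$
Let $\tilde N=\prod_{k=1}^{n-1}\ell_k$. If all $\chi(t_k)>0$, then $\tilde z_k=\hat z_k$ for all $k$ and $\tilde N=\|z_{n-1}\|$. By (13), this has probability at least $0.99$. In every case, $\prod_k\|M_k\|\le1/\tilde N$.

Both $\tilde z_k$ and $\ln\ell_k$ are $(4/\kappa)$-Lipschitz functions of $\tilde t_k$. Summing geometric series shows that $\ln\tilde N$ is $\frac12$-Lipschitz in $\zeta$ and $6\sqrt{n/h}$-Lipschitz in $g$.

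Fix a unit vector $\zeta_0$. Define $\ln\bar N=\lfloor\mathbb E\ln\tilde N\rfloor$ at $\zeta=\zeta_0$, and let $\lambda=1/(s\bar N)$. For every unit $\zeta$ we have $|\mathbb E\ln\tilde N-\ln\bar N|\le2$. Concentration and $h\ge C_0nq$ give
$$\|1/\tilde N\|_{L^q}\le C/\bar N,\qquad\mathbb P(\tilde N>e^3\bar N)\le0.01.\tag{15}$$

Since $\ell_k\ge\kappa/4$ and $\mathbb E\ell_k\le2\kappa$,
$$e^{-1}(\kappa/4)^{n-1}\le\bar N\le(2\kappa)^{n-1}.$$
This has three consequences.

- As $w$ varies, $\lambda$ takes at most $3n$ values.
- Since $n\ge\ln h$, we have $\lambda\le(7/\kappa)^n$. This is below any prescribed absolute constant when $C_0$ is large.
- The error in (14) is at most $n10^ne^{-c'h}\lambda\le\lambda/m$.

From (12), (14) and (15), we conclude that
$$\Lambda_0\le C\lambda,\qquad\sup|U_0|\le C\lambda\le1/2.\tag{16}$$

**Step 3: separating margin from non-robustness.** Condition on $z_0$ and take $\zeta=\hat z_0$. The variable $\tilde Y=W_n\tilde z_{n-1}/s$ is $(4/\kappa)^{n-k}$-Lipschitz in $g_k$, so its variance is at most 1. With probability at least $0.95$, the chains agree and $|Y-\mathbb E\tilde Y|\le5$. When they agree,
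$$F=s\|z_0\|\tilde N\,(Y+g_n).$$
If $|\mathbb E\tilde Y|>7$, this would give $|U_0(\zeta)|\ge0.95^2-0.05$, contradicting (16).

So, with probability at least $0.9$, the chains agree, $|Y|\le12$ and $\tilde N\le e^3\bar N$. Integrating over $g_n$ and then over $z_0$ gives
$$\mathbb P(0<yF\le\gamma)\ge\theta(x):=c_2\,\mathbb E\min\{1,\lambda\gamma/\|z_0\|\}$$
for an absolute $c_2>0$. An example with margin $\gamma$ therefore has
$$yV_w(x)\ge2\,\mathbb P(yF>0)-1\ge\theta(x).$$

Suppose instead that $yV_w(x')\le0$ for some $x'$ with $\|x'-x\|\le\rho=c\gamma$. By (16) and $\|\hat z-\hat z'\|\le2\|z-z'\|/\|z\|$,
$$yV_w(x)\le|V_w(x)-V_w(x')|\le C\lambda\,\mathbb E\min\{1,\rho/\|z_0\|\}\le\theta(x)/4,$$
provided $c$ and $\lambda$ are small enough.

Finally, $\mathbb P(\|z_0\|\le2\bar B)\ge3/4$, so $\theta(x)\ge c\lambda/(1+\Gamma)$.

**Step 4: a bounded representation of $V_w/\lambda$.** Let $Q_w$ be the law of a pair $\omega=(W',W'')$ of independent Gaussian weight vectors, each with mean $w$ and independent entries. The entries of $W'$ have variance $s^2$, except in the last layer, where the variance is $s^2/2$. The entries of $W''$ have variance $1/(nh)$. Then
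$$\mathrm{KL}(Q_w\|Q_0)\le S/s^2+nhS/2\le nhS.$$

Run the network $W'$ on $\zeta$, and form the matrices $M_k$ from $t_k=W_k'\hat z_{k-1}$. They have the same joint law as in Step 1. Put $Y'=W_n'\hat z_{n-1}/s$ and
$$X=\frac{2e^{-Y'^2}}{s\sqrt\pi}\;W_n''M_{n-1}W_{n-1}''\cdots M_1W_1''v.$$
This is a function of $(\omega,\zeta,v)$ alone. Given the hidden layers, $Y'\sim\mathcal N(Y,1/2)$, so $\pi^{-1/2}e^{-Y'^2}$ has conditional mean $\varphi(Y)$. By independence and multilinearity, $\mathbb EX$ equals the main term in (14).

Conditionally on $W'$, Lem. B.1 shows that each factor $W_k''$ multiplies the $L^q$ norm by at most $(1+2/n)^{1/2}$. With (15), this gives $\|X\|_{L^q}\le C_1\lambda$. Clipping $X$ at $\pm eC_1\lambda$ changes its mean by at most $C_1\lambda e^{1-q}=eC_1\lambda/m$.

Integrate the clipped estimator along a measurably chosen shortest arc from $\zeta_0$ to $\hat z_0$, with $v$ the unit tangent. Then average over the input noise. Using (14) and (16), we obtain
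$$\big|V_w(x)-C_2\lambda\big(a_w+\mathbb E_{Q_w}\psi_\lambda(\omega,x)\big)\big|\le C\lambda/m.\tag{17}$$
Here $C_2$ is a large absolute constant, $a_w=U_0(\zeta_0)/(C_2\lambda)$ lies in $[-1,1]$, and $|\psi_\lambda|\le1$. The functions $\psi_\lambda$ and $\theta$ depend on $w$ only through $\lambda$.

**Step 5: generalization.** If $1+\Gamma\ge cm$, the theorem is trivial. Otherwise the error in (17) is at most $\theta(x)/4$. The statistic
$$yC_2\lambda\big(a_w+\mathbb E_{Q_w}\psi_\lambda(\omega,x)\big)$$
is then at least $3\theta(x)/4$ on examples with margin $\gamma$, and at most $\theta(x)/2$ on non-robust examples.

The ramp between these thresholds is $C(1+\Gamma)$-Lipschitz as a function of $a_w+\mathbb E_{Q_w}\psi_\lambda$. Apply Lem. B.2 with $\mathcal K=nhS$, and take a union bound over the at most $3n$ values of $\lambda$ and the two constant classifiers. □

### B.6 Proof for Cor. 5

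Start from the network of Thm. 2 with unit spectral norms, constant $\kappa$, $h=\lceil C_0n\ln^2(nm)\rceil$ and $\sigma=\kappa/\sqrt h$. Take $B\ge\sigma\sqrt{\tau_d}$. In both cases below, the hypotheses of Thm. 2 hold for large $m$.

(a) Let $\kappa=\kappa_0$ and $n=\lceil C\ln m\rceil$, where $C\ge\max\{C_0,200/\kappa_0^2\}$. Every training example has margin $c_0B\sqrt m$. The margin prescribed by (1) is only $O(B\ln^2m)$, so the empirical margin loss is zero. Moreover, $\Phi\le2nh/\kappa^2=O(\ln^4m)$.

(b) Let $n=\lceil C_0\ln m\rceil$ and $\kappa^2=\min\{\kappa_0^2,1/(2000C_0)\}$. The version with two labels applies. Its margin satisfies $c_0Bm^{-1/2+\epsilon}\le\gamma\le Bm^{-1/4}$ for an absolute $\epsilon>0$.

Multiply the last layer by $T\ge1$, keeping $\sigma$ fixed. On the events used in App. B.3, the output keeps its sign and has magnitude at least $Tp/2$. So the error bound persists, and the training margin becomes $T\gamma$. Equation (1) holds for $\gamma'=\sqrt2T\gamma$ and $\beta=T^{1/n}$ when
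$$T^{1/n}=\frac{2^8n\kappa\sqrt{\ln(8nh)}\,(B+\sigma\sqrt{\tau_d})}{\sqrt2\,\gamma},$$
and this value exceeds 1. Then $\gamma'\le BT=B\prod_k\|W_k\|$, and
$$\Phi\le2nhT^{2/n}/\kappa^2\le m^{1-2\epsilon}(\ln m)^{O(1)}.$$

In both cases the right side of (2) tends to zero for fixed $\delta$, while the left side is at least $0.45$ for every sample. □
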